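# Nearly tight deterministic bounds on the number of projections for packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Iyengar compute ε-optimal solutions to fractional packing problems with $O^*(\epsilon^{-1}\sqrt{Kn})$ Euclidean projections onto the intersection of the feasible set with a cube. Here the 0/1 packing matrix has $n$ columns and at most $K$ ones per row. We consider deterministic algorithms that reach the feasible set only through this subroutine, with all other computation free. For polynomially many rows, $2\le K\le n$, $\epsilon\le1/72$, and an optimum known within a factor of two, the optimal number of calls is, up to logarithmic factors,

$$\min\Big\{\frac K{\epsilon^2},\ \Big(\frac{\sqrt{Kn}}{\epsilon}\Big)^{2/3},\ \frac{\sqrt n}\epsilon,\ n\Big\}.$$

Thus their bound can be reduced to its $2/3$ power, and in general to no smaller power. For $n\ge K^2/\epsilon^4$, the $\epsilon^{-2}$ barrier that Klein and Young proved for linear subproblems also holds for projections. The lower bound extends to convex subproblems of any given condition number.

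## 1 Packing problems

In the maximum concurrent flow problem, several commodities are routed through a network so that the largest edge load is as small as possible. Each commodity is easy to route alone, and the difficulty comes from the shared edges. The *fractional packing* problem abstracts this situation:

$$\lambda^*=\min_{x\in Q}\lambda(x),\qquad \lambda(x)=\max_{1\le i\le m}\langle a_i,x\rangle .$$

Here $Q\subseteq\mathbf R^n_+$ is compact and convex. The vectors $a_i$ are the rows of a matrix $A\in\{0,1\}^{m\times n}$ with no zero column and at most $K$ ones per row. We assume $m\ge2$ and $2\le K\le n$.

A decomposition method solves this problem through a sequence of simpler problems over $Q$. Algorithm QP of Bienstock and Iyengar [1] minimizes quadratic functions over the sets

$$Q(\lambda_u)=Q\cap[0,\lambda_u]^n.$$

Each of its quadratics has a multiple of the identity as Hessian, so each subproblem is a Euclidean projection. We ask how many such subproblems are necessary.

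Our model allows more general objectives. Call a differentiable function $\phi:\mathbf R^n\to\mathbf R$ *κ-conditioned* if, for some $\nu\ge0$ and all $x,x'$,

$$\frac\nu2\|x'-x\|^2\le\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\le\frac{\kappa\nu}2\|x'-x\|^2.\tag{1}$$

A *κ-oracle* receives $\lambda_u$ and a κ-conditioned function, not necessarily separable or quadratic. It returns some minimizer over $Q(\lambda_u)$, or reports that this set is empty. A 1-oracle therefore computes projections and solves linear programs.

An algorithm knows $A$, learns about $Q$ only from the oracle, and must succeed for every valid sequence of answers. We count oracle calls only. Throughout, the algorithm is promised that $1\le\lambda^*\le2$.

### 1.1 Earlier results

Potential function methods [8, 18] solve the problem with $O(K\epsilon^{-2}\log m)$ linear programs over $Q(2)$. Cutting-plane methods use $O(n\log(K/\epsilon))$.

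Klein and Young [11] proved that $\Omega(\rho\epsilon^{-2}\log m)$ linear programs can be necessary for problems of width $\rho$, provided $m$ is large enough. Their instances have no good solution that is a convex combination of few vertices.

Building on Nesterov [17], Bienstock and Iyengar obtained $O(\epsilon^{-1}\sqrt{Kn\log m})$ projections, and suggested that the dependence on $m$, $n$ and $K$ might be improved. Both [1] and the journal version of [11] give two reasons why the lower bound does not apply to this algorithm: its objectives are nonlinear, and it imposes bounds on the variables. In particular, a single projection can combine arbitrarily many vertices.

### 1.2 New results

**Theorem 1** *Let $2\le K\le n$, $\kappa\ge1$ and $0<\epsilon\le1/72$. There is a matrix $A$ with $m\le2n$ such that every deterministic algorithm that computes a number in $[\lambda^*,(1+\epsilon)\lambda^*]$ makes $\Omega(M)$ calls to a κ-oracle on some polytope $Q\subseteq[0,1]^n$, where*

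$$M=\min\Big\{\frac K{\epsilon^2},\ \Big(\frac{Kn}{\kappa\epsilon^2}\Big)^{1/3},\ \frac{\sqrt n}{\kappa^{1/4}\epsilon},\ n\Big\}.$$

*If only linear objectives are allowed, the same holds with $M=\min\{K/\epsilon^2,\sqrt n/\epsilon,n\}$.*

**Theorem 2** *For every $A$, $\kappa\ge1$ and $0<\epsilon<1$, a deterministic algorithm finds an ε-optimal solution with*

$$O^*\Big(1+\min\Big\{\frac K{\epsilon^2},\ \Big(\frac{Kn}{\kappa\epsilon^2}\Big)^{1/3},\ \frac{\sqrt n}{\epsilon},\ n\Big\}\Big)$$

*calls to a κ-oracle. For $\kappa=1$, projections alone suffice. The first, third and fourth bounds are also attained with linear objectives alone.*

The first and fourth bounds in Theorem 2 are the classical ones. Comparing the two theorems term by term gives the following.

**Corollary 3** *For deterministic algorithms, $\epsilon\le1/72$ and $2n\le m\le n^{O(1)}$, the following hold up to logarithmic factors.*

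*(a) Theorems 1 and 2 match for linear objectives, for $\kappa=1$, and whenever $K\le\kappa^{1/4}\sqrt n/\epsilon$.*

*(b) If $\max\{\sqrt K/\epsilon,K^2\epsilon^2\}\le n\le K^2/\epsilon^4$, the optimal number of projections is $(\sqrt{Kn}/\epsilon)^{2/3}$.*

*(c) If $n\ge\kappa K^2/\epsilon^4$, the optimal number of calls to a κ-oracle is $K/\epsilon^2$.*

*(d) In worst-case complexity, projections save at most a factor $\epsilon^{-2/3}$ over linear programs. This saving is attained at $n=\lceil K^2/\epsilon^2\rceil$.*

For (d), use $\min\{K/\epsilon^2,\sqrt n/\epsilon\}\le(K/\epsilon^2)^{1/3}(\sqrt n/\epsilon)^{2/3}$.

Part (c) shows that quadratic objectives and a common bound on the variables do not by themselves remove the $\epsilon^{-2}$ barrier. A deterministic method with the subroutine of [1] can improve the exponent of ε only by paying a power of $n$.

Section 2 proves Theorem 1 and Section 3 proves Theorem 2. Two geometric lemmas are proved in the Appendix.

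### 1.3 Comparison with previous results

The closest lower bound is that of Klein and Young [11]. Our main tool, Theorem 4, converts a sparsity bound of their kind into a bound for nonlinear subproblems. It follows the resisting-oracle approach of Nemirovski and Yudin [16]. Lower bounds for proximal oracles, with several unknown functions and Euclidean normalization, were proved by Woodworth and Srebro [21]. For the relation between sparse solutions and discrepancy, see [19].

The exponent $2/3$ also occurs for matrix games accessed through matrix-vector products [10, 12]. Diakonikolas and Kornowski [7] show that packing and covering linear programs have deterministic complexity about $1/\epsilon$ in that model. Their construction, like ours, uses blocks and bounded vectors orthogonal to earlier data. In these papers the matrix is hidden and the domain is known. Here the roles are reversed, and each call solves an entire optimization problem over the hidden set.

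Area convexity [20] gives $O^*(K/\epsilon)$ iterations for explicit mixed packing and covering problems [2]. It also gives $Km^{o(1)}/\epsilon$ convex single-block subproblems for problems with $K$ blocks [6]. These methods weight the variables very unevenly. Theorem 1 shows that, for general $Q$, ill-conditioning is unavoidable: a deterministic method with $o(K/\epsilon^2)$ calls needs $\kappa>n\epsilon^4/K^2$.

Our algorithms use the stability of Steiner points of nested sets [3]. This was recently applied to optimization over the $\ell_1$ ball in [14, 15]; see also [4]. Averaging the optimizers of a regularized objective under Gaussian perturbations is also a known device (see the discussion in [5]). We combine it with a Douglas–Rachford step [13] and, separately, with a rescaling that eliminates $K$.

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, and $[k]=\{1,\dots,k\}$. A point $x\in Q$ is ε-optimal if $\lambda(x)\le(1+\epsilon)\lambda^*$. The symbols $O$ and $\Omega$ hide absolute constants, and $O^*$ also hides powers of $\log(mn/\epsilon)$.

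## 2 Lower bounds

### 2.1 From sparsity to nonlinear subproblems

The next theorem says that extra variables can force the oracle to reveal only one vertex per call.

**Theorem 4** *Let $V\subseteq[0,1]^{n_0}$ be a finite set of diameter at most $\Delta>0$, all of whose points have first coordinate 1. Let $T\ge1$ and*

$$d\ge320\,\kappa T\Delta^2+12T+4|V|.\tag{2}$$

*For any deterministic algorithm using a κ-oracle in $\mathbf R^{n_0+d}$, there exist $v_1,\dots,v_T\in V$, points $q_1,\dots,q_{T+1}\in[0,1]^d$, and answers to the first $T$ calls that are valid simultaneously for all the sets*

$$Q_u=\operatorname{conv}\{(v_1,q_1),\dots,(v_T,q_T),(u,q_{T+1})\},\qquad u\in\operatorname{conv}V.$$

The proof is in Section 2.4. To apply the theorem we need a set $V$ of small diameter that has no good sparse combination.

### 2.2 Instances without sparse solutions

We split a Hadamard matrix into two tensor factors, and place one in the packing matrix and the other in $V$. The split trades the number of ones per row against the diameter.

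**Lemma 5** *Let $G,q$ be positive integers, let $s_1,s_2$ be powers of two with $s=s_1s_2\ge2$, and let $0<\theta\le1$. Put $N=Gs$ and $h=q\theta/(2G)$. There is a 0/1 matrix $A_0$ with at most $2N$ rows, $n_0=1+2Nq$ columns and $1+s_1q$ ones per row, and a set $V\subseteq[0,1]^{n_0}$ of $N$ points with first coordinate 1, such that:*

*(i) the squared diameter of $V$ is at most $2s_2q\theta^2$;*

*(ii) the minimum of $\|A_0x\|_\infty$ over $\operatorname{conv}V$ is $1+h$;*

*(iii) if $x$ is a convex combination of at most $N/4$ points of $V$, then $\|A_0x\|_\infty\ge1+h+h/(3\sqrt s)$.*

**Proof:** Let $H_1,H_2$ be Hadamard matrices of orders $s_1,s_2$ whose first rows consist of ones. Index the coordinates after the first by

$$(b,i,j,\sigma,l)\in[G]\times[s_1]\times[s_2]\times\{\pm1\}\times[q].$$

Every point and every row has first coordinate 1. Their other nonzero entries are as follows.

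- The point $(b,i,j')\in[G]\times[s_1]\times[s_2]$ has the value θ at $(b,i,j,H_2(j,j'),l)$, for all $j,l$.
- The row $(b,i',j,\sigma)$, defined for $(i',j)\ne(1,1)$, has a one at $(b,i,j,\sigma H_1(i',i),l)$, for all $i,l$.

The counts and (i) are immediate. A row and a point from different blocks $b$ have inner product 1. Within a block, the inner product is

$$1+\frac{q\theta}2\big(1+\sigma H_1(i',i)H_2(j,j')\big).$$

Let $H$ be $H_1\otimes H_2$ with its first row deleted. Suppose $x$ is a convex combination with weight vector $\alpha_b\in\mathbf R^s_+$ in block $b$, and let $\mu_b$ be the sum of the entries of $\alpha_b$. Then

$$\|A_0x\|_\infty=1+Gh\Lambda,\qquad \Lambda=\max_b\big(\mu_b+\|H\alpha_b\|_\infty\big).$$

We have $\Lambda\ge1/G$, with equality for uniform weights. This proves (ii).

In case (iii), at least $G/2$ of the vectors $\alpha_b$ have at most $s/2$ nonzero entries. For each of these,

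$$\|H\alpha_b\|^2=s\|\alpha_b\|^2-\mu_b^2\ge\mu_b^2,$$

so $\mu_b(1+s^{-1/2})\le\Lambda$. All other blocks have $\mu_b\le\Lambda$. Summing over the blocks gives

$$1\le\frac{G\Lambda}2\Big(1+\frac1{1+s^{-1/2}}\Big),$$

and hence $G\Lambda\ge1+1/(3\sqrt s)$. ■

### 2.3 Proof of Theorem 1

Let $c>0$ be a sufficiently small absolute constant. One call is always necessary, since $\lambda^*$ may be 1 or 2, so we may assume $cM\ge4$. Let $N$ be the largest power of two not exceeding $cM$, and let $T=N/4$. Let $\delta\in[9\epsilon,18\epsilon)$ be an integer power of two; then $\delta\le1/4$.

The definition of $M$ gives

$$N\le cn,\qquad \delta^2N\le324cK,\qquad \delta^2N^2\le324c^2n,\tag{3}$$

$$\kappa\delta^2N^3\le324c^3Kn,\qquad \kappa\delta^4N^4\le324^2c^4n^2.\tag{4}$$

**Step 1: the instance.** Set

$$s=\min\{N,1/(4\delta^2)\},\qquad G=N/s=\max\{1,4\delta^2N\},\qquad h=\delta\sqrt s\le\tfrac12.$$

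By (3), $G\le K-1$ and $NG\le n/8$. Let $k$ be the largest power of two not exceeding $\min\{K-1,n/(8G)\}$. Since $G$ is a power of two and $G\le N$, we have $k\ge G$.

Apply Lemma 5 with

$$q=\max\{G,k/s\},\qquad s_1=k/q,\qquad s_2=s/s_1,\qquad \theta=2Gh/q.$$

These choices are admissible: $s_1=\min\{k/G,s\}$ is a power of two between 1 and $s$, and $\theta\le2h\le1$. Each row has $1+k\le K$ ones. Moreover,

$$n_0=1+2G\max\{N,k\}\le1+n/4\le n/2,$$

and we may take $\Delta^2=2s_2q\theta^2=8\delta^2N^2/k$.

**Step 2: the extra variables.** We have $k\ge\min\{K/2,n/(16G)\}$. Since $K\le n$, it follows that $1/k\le\max\{16/K,\,64\delta^2N/n\}$. By (3) and (4), the right-hand side of (2) is therefore

$$\frac{640\,\kappa\delta^2N^3}k+7N=O(c)\,n\le n/2.$$

So Theorem 4 applies with $d=n-n_0$.

Form $A$ by adding $d$ zero columns to $A_0$ and then appending the $n$ rows of the identity. This matrix has no zero column and at most $2N+n\le2n$ rows.

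**Step 3: two indistinguishable sets.** The identity rows have load at most 1 on $Q_u$. Hence the optimal value for $Q_u$ is the minimum of $\|A_0x\|_\infty$ over $\operatorname{conv}\{v_1,\dots,v_T,u\}$, which is a continuous function of $u$.

By Lemma 5, this value equals $1+h$ for some $u$. For $u=v_1$ it is at least $1+h+\delta/3\ge1+h+3\epsilon$. Thus some $u$ gives exactly $1+h+3\epsilon$.

Both $1+h$ and $1+h+3\epsilon$ lie in $[1,2]$, and their ratio exceeds $1+\epsilon$. An algorithm limited to $T$ calls gives the same output on these two instances, and so fails on one. Since $T\ge cM/8$, the first assertion follows.

For linear objectives, define $N$ from the second value of $M$. Then (3), and with it Step 1, still holds. In place of Theorem 4, pad $V$ with zero coordinates. Answer "empty" if $\lambda_u<1$, and otherwise return a best point $v_t\in V$. These answers are valid for every set $\operatorname{conv}\{v_1,\dots,v_T,u\}$ with $u\in\operatorname{conv}V$, so Step 3 applies. ■

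### 2.4 Proof of Theorem 4

The following lemma, proved in Appendix A.1, supplies new orthogonal directions without leaving the cube $I=[-\frac12,\frac12]^d$.

**Lemma 6** *Let $z\in I$ with $\|z\|^2\le d/64$, and let $0<W\le d/128$. Given at most $d/4$ vectors in $\mathbf R^d$, there is a vector $w$ orthogonal to all of them with $\|w\|^2=W$ and $z+2w\in I$.*

Every $Q_u$ lies in the unit cube and has first coordinate 1. So $Q_u(\lambda_u)$ is empty if $\lambda_u<1$, and equals $Q_u$ otherwise. We may therefore assume that the algorithm makes exactly $T$ calls, all of the second kind.

Translate the last $d$ coordinates so that their range is $I$. Regard $\mathbf R^{n_0}$ and $\mathbf R^d$ as orthogonal subspaces, and put $W=\kappa\Delta^2$.

We construct mutually orthogonal vectors $\xi_1,\zeta_1,\dots,\xi_T,\zeta_T\in\mathbf R^d$, each of squared norm $W$. They determine

$$z_0=0,\qquad z_t=z_{t-1}+\xi_t+2\zeta_t,\qquad p_t(v)=v+z_{t-1}+\xi_t+\zeta_t.$$

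The set $Q_u$ will be the convex hull of $p_1(v_1),\dots,p_T(v_T)$ and $u+z_T$. Every later vertex thus carries one more copy of $\zeta_t$ than the $t$-th vertex does. We will show that, in the $t$-th subproblem, this extra copy costs at least as much as any change of $v$ can gain.

**The answer to call $t$.** Let $\phi$ be the objective, with ν as in (1). Let $F=\{p_j(v_j):j<t\}$. For $j<t$, let $g_j$ be the gradient of the $j$-th objective at the $j$-th answer.

1. Choose $\xi_t$ orthogonal to $\xi_j,\zeta_j,g_j$ for all $j<t$.
2. For each $v\in V$, let $\bar x(v)$ minimize $\phi$ over $\operatorname{conv}(F\cup\{v+z_{t-1}+\xi_t\})$.
3. Choose $\zeta_t$ orthogonal to the vectors listed in step 1, to $\xi_t$, and to $\nabla\phi(\bar x(v))$ for every $v\in V$.
4. Put $C(v)=\operatorname{conv}(F\cup\{p_t(v)\})$. Answer with a minimizer $x_t$ of $\phi$ over $\bigcup_{v\in V}C(v)$. Choose $v_t$ with $x_t\in C(v_t)$, and put $g_t=\nabla\phi(x_t)$.

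For steps 1 and 3 we apply Lemma 6 at $z_{t-1}$ and at $z_{t-1}+\xi_t$, respectively. By (2), these points have squared norm at most $5TW\le d/64$, and $W\le d/128$. There are at most $3T+|V|\le d/4$ orthogonality conditions. Hence the choices can be made so that all the vertices lie in the cube.

**The main inequality.** We claim that

$$\langle g_t,\,v+z_t-x_t\rangle\ge0\qquad\text{for all }v\in V.\tag{5}$$

Write $\bar x=\bar x(v_t)$ and $\bar g=\nabla\phi(\bar x)$. Let α and $\bar\alpha$ be the weights of the new vertex in $x_t$ and in $\bar x$, respectively. Since $v+z_t=p_t(v)+\zeta_t$, inequality (5) is the sum of

$$\langle g_t,\zeta_t\rangle\ge\tfrac12\nu\alpha W\tag{6}$$

and

$$\langle g_t,\,p_t(v)-x_t\rangle\ge-\tfrac12\nu\alpha W.\tag{7}$$

To prove (6), note that $x_t-\alpha\zeta_t$ belongs to the set on which $\bar x$ is optimal. As $\bar g\perp\zeta_t$, this gives $\langle\bar g,x_t-\bar x\rangle\ge0$. Also $\bar x+\bar\alpha\zeta_t$ belongs to $C(v_t)$, on which $x_t$ is optimal. Using these two facts and then (1),

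$$\bar\alpha\langle g_t,\zeta_t\rangle\ge\langle g_t,x_t-\bar x\rangle\ge\langle g_t-\bar g,x_t-\bar x\rangle\ge\nu\|x_t-\bar x\|^2.\tag{8}$$

The components of $x_t-\bar x$ along $\zeta_t$ and $\xi_t$ are $\alpha\zeta_t$ and $(\alpha-\bar\alpha)\xi_t$. Thus

$$\|x_t-\bar x\|^2\ge W\big(\alpha^2+(\alpha-\bar\alpha)^2\big)\ge\tfrac12W\alpha\bar\alpha.$$

There are three cases.

- If $\bar\alpha>0$, dividing (8) by $\bar\alpha$ gives (6).
- If $\bar\alpha=0$ and $\nu>0$, then (8) forces $x_t=\bar x$. So $\alpha=0$ and $g_t=\bar g$, and both sides of (6) vanish.
- If $\nu=0$, then $\phi$ is affine. Again $g_t=\bar g$, and both sides vanish.

To prove (7), suppose first that $\alpha=0$. Then $x_t$ belongs to $C(v)$ and minimizes $\phi$ there, so (7) is its optimality condition.

If $\alpha>0$, then $x_t+\alpha(v-v_t)\in C(v)$. By step 4 and (1),

$$0\le\phi(x_t+\alpha(v-v_t))-\phi(x_t)\le\alpha\langle g_t,v-v_t\rangle+\tfrac12\nu\alpha^2W.$$

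Dividing by α and adding $\langle g_t,p_t(v_t)-x_t\rangle\ge0$ gives (7). This proves (5).

**Validity of the answers.** Fix $t$ and $u$. The first $t$ generating points $p$ of $Q_u$ satisfy $\langle g_t,p-x_t\rangle\ge0$, because $x_t$ is optimal on $C(v_t)$. Each remaining one has the form $v+z_t+w$, with $v\in\operatorname{conv}V$ and $w\perp g_t$. It satisfies the same inequality by (5). Since $x_t\in Q_u$, convexity shows that $x_t$ minimizes the $t$-th objective over $Q_u$. ■

## 3 Matching algorithms

Put $P=Q(2)$ and $Y=\operatorname{conv}\{a_1,\dots,a_m\}$, so that $\lambda(x)=\max_{y\in Y}\langle y,x\rangle$. Since $A$ has no zero column, $P$ contains an optimal point $x^*$.

Each algorithm collects answers $x_1,\dots,x_T\in P$ and returns the best point of their convex hull. Finding this point needs no oracle call. If its value exceeds $\lambda^*+\epsilon$, the minimax theorem gives a *witness* $y^*\in Y$ with

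$$\langle y^*,x_t\rangle>\lambda^*+\epsilon\qquad\text{for all }t.\tag{9}$$

As $\lambda^*\ge1$, it is enough to rule out a witness.

One projection minimizes a linear function $\langle y,\cdot\rangle$ over $P$ within any prescribed error $\eta>0$. Indeed, the projection of $-(2n/\eta)y$ minimizes $\langle y,x\rangle+\eta\|x\|^2/(4n)$, and $\|x\|^2\le4n$ on $P$.

### 3.1 Outer loop: Cutting planes

Let $X$ be a compact convex set within distance $R$ of a point $o$. Let $Z$ be the convex hull of $m$ points of norm at most ρ. Fix $\gamma>0$ and put $\ell=\sqrt{2\ln(2+8\rho/\gamma)}$. For a nonempty compact convex set $S\subseteq X\times Z$, define

$$\psi_S(g)=\max_{(x,z)\in S}\Big\{\langle g,z\rangle-\frac{\|x-o\|^2}{2\gamma\ell}\Big\}.$$

Let $\operatorname{cen}(S)\in S$ be the expected maximizer when $g$ is a standard Gaussian vector.

In the following procedure, STEP makes one oracle call and produces a vector $r$.

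> **Algorithm CUT**
>
> **set** $S\leftarrow X\times Z$
>
> **while** $S\ne\emptyset$ **do**
>
> 1. **set** $\hat w\leftarrow\operatorname{cen}(S)$ and $r\leftarrow\mathrm{STEP}(\hat w)$
> 2. **if** $r=0$, leave the loop
> 3. **set** $S\leftarrow\{w\in S:\langle r,w-\hat w\rangle\ge\gamma\|r\|\}$
>
> **return** the best convex combination of the oracle's answers

The next lemma is proved in Appendix A.2.

**Lemma 7** *For any STEP, the number of iterations of CUT is at most*

$$1+\frac{4R^2}{\gamma^2}+\frac{16\rho}\gamma\sqrt{\ln m\,\ln(2+8\rho/\gamma)}.$$

To prove correctness, we show that a witness yields a single point $w^*\in X\times Z$ with

$$\langle r,w^*-\hat w\rangle>\gamma\|r\|\quad\text{in every iteration}.\tag{10}$$

This is impossible, since the last iteration ends with $r=0$ or $S=\emptyset$.

### 3.2 Inner step: The cube-root bound

Put

$$B=\Big(\frac{Kn}{\kappa\epsilon^2}\Big)^{1/3},\qquad \tau=\frac n{\epsilon B},\qquad \gamma=\sqrt{2\tau\epsilon}.$$

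Let $\sigma=\tau$ if $\kappa<2$, and $\sigma=\tau/\sqrt{\kappa-1}$ otherwise. Take $X=[0,2]^n$ and $Z=\sigma Y$.

**Lemma 8** *Given $\hat w=(\hat x,\sigma\hat y)$, one call to a κ-oracle yields $x_t\in P$ and a vector $r$ such that, for all $x\in P$ and $y\in Y$,*

$$\tau\big(\langle y,x_t\rangle-\lambda(x)\big)\le\langle r,(x,\sigma y)-\hat w\rangle-\tfrac12\|r\|^2.$$

*If $\kappa<2$, the call is a projection.*

**Corollary 9** *CUT finds an ε-optimal solution with at most $1+2B+16B\sqrt{\ln m\,\ln(2+8B)}$ calls.*

**Proof:** Given a witness, put $w^*=(x^*,\sigma y^*)$. Lemma 8 and (9) give

$$\langle r,w^*-\hat w\rangle>\tau\epsilon+\tfrac12\|r\|^2\ge\gamma\|r\|,$$

which is (10). In Lemma 7 we may take $R=\sqrt n$ and $\rho=\tau\sqrt{2K/\kappa}$. Then $4R^2/\gamma^2=2B$ and $\rho/\gamma=B$. ■

**Proof of Lemma 8:** For any $\tilde y\in Y$,

$$\langle y,x_t\rangle-\lambda(x)\le\langle y-\tilde y,x_t\rangle+\langle\tilde y,x_t-x\rangle.\tag{11}$$

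For $\kappa<2$ we take a Douglas–Rachford step. Let $\tilde y$ be the projection of $\hat y+\hat x/\tau$ onto the known set $Y$, and put $\tilde x=\hat x+\tau\hat y-\tau\tilde y$. Let $x_t$ be the projection of $\tilde x-\tau\tilde y$ onto $P$, and put $e=x_t-\tilde x$. The two projections satisfy

$$\langle\tilde x,y-\tilde y\rangle\le0,\qquad \langle e+\tau\tilde y,x-x_t\rangle\ge0.$$

So τ times the right-hand side of (11) is at most

$$\tau\langle y-\tilde y,e\rangle+\langle e,x-x_t\rangle=\langle e,\,x+\tau y-\hat x-\tau\hat y\rangle-\|e\|^2.$$

Take $r=(e,e)$.

For $\kappa\ge2$ we take a proximal step. Put $\mu=\tau/(\kappa-1)$, so that $\sigma^2=\mu\tau$, and

$$\phi(x)=\frac{\|x-\hat x\|^2}{2\tau}+\max_{y\in Y}\Big\{\langle y,x\rangle-\frac\mu2\|y-\hat y\|^2\Big\}.$$

The second term is convex. Its gradient is the maximizing $y$, which is a $(1/\mu)$-Lipschitz function of $x$. Thus (1) holds with $\nu=1/\tau$.

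Let $x_t$ minimize $\phi$ over $P$, and let $\tilde y$ be the maximizer at $x_t$. The optimality conditions are

$$\langle x_t-\mu(\tilde y-\hat y),\,y-\tilde y\rangle\le0,\qquad \langle x_t-\hat x+\tau\tilde y,\,x-x_t\rangle\ge0.$$

Take $r=(x_t,\sigma\tilde y)-\hat w$. Then τ times the right-hand side of (11) is at most

$$\sigma^2\langle\tilde y-\hat y,y-\tilde y\rangle+\langle x_t-\hat x,x-x_t\rangle=\langle r,(x,\sigma y)-\hat w\rangle-\|r\|^2.\qquad■$$

### 3.3 Inner step: A bound independent of $K$

**Lemma 10** *An ε-optimal solution can be found with $O(\epsilon^{-1}\sqrt{n\log m\,\log(2n/\epsilon)})$ linear minimizations over $P$, each with error at most $\epsilon/4$.*

**Proof:** Let $\beta>0$ maximize $\sum_j\ln\beta_j$ subject to $A\beta\le\mathbf 1$. This vector depends only on $A$. There are multipliers $\pi\ge0$ with $(A^T\pi)_j=1/\beta_j$, and complementary slackness gives $\sum_i\pi_i=\pi^TA\beta=n$. Hence the vector $\bar y$ with entries $\bar y_j=1/(n\beta_j)$ belongs to $Y$.

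Put $D=\operatorname{diag}(\sqrt{\beta_j})$. For all $i$ and all $x\in P$,

$$\|Da_i\|^2=\langle a_i,\beta\rangle\le1,\qquad \|D^{-1}x\|^2=\sum_j\frac{x_j^2}{\beta_j}\le2n\langle\bar y,x\rangle.$$

Run CUT with $Z=DY$, $\gamma=\epsilon/\sqrt{8n}$, and $X$ a single point, which we omit from the notation. Put $\eta=\epsilon/4$. Given $\hat w=D\hat y$, let $x_t$ minimize $\langle\hat y+\eta\bar y,\cdot\rangle$ within error η, and take $r=D^{-1}x_t$. Comparison with $x^*$ gives

$$\langle\hat y+\eta\bar y,x_t\rangle\le(1+\eta)\lambda^*+\eta\le\lambda^*+3\eta.$$

For a witness $y^*$ and $w^*=Dy^*$, it follows that

$$\langle r,w^*-\hat w\rangle=\langle y^*-\hat y,x_t\rangle>\eta\big(1+\langle\bar y,x_t\rangle\big)\ge2\eta\sqrt{\langle\bar y,x_t\rangle}\ge\gamma\|r\|.$$

This is (10). Lemma 7 with $R=0$ and $\rho=1$ bounds the number of calls. ■

### 3.4 The two classical bounds

For completeness, we check that the standard arguments tolerate approximate linear minimization.

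*Exponential weights* [8, 18]. Put $\eta=\epsilon/5$. In iteration $t$, give row $i$ the weight $\exp\big(\frac\eta{2K}\sum_{j<t}\langle a_i,x_j\rangle\big)$. Let $x_t$ minimize the weighted average of the loads within error η.

Loads on $P$ lie in $[0,2K]$. So the logarithm of the total weight grows by at most $\eta(1+\eta)(\lambda^*+\eta)/(2K)$ per iteration. The average of $T$ answers therefore has value at most

$$(1+\eta)(\lambda^*+\eta)+\frac{2K\ln m}{\eta T}.$$

This is at most $\lambda^*+\epsilon$ once $T\ge2K\eta^{-2}\ln m$.

*Centers of gravity.* Start with $S=Y$, and measure volume in the affine hull of $Y$. Let $\hat y$ be the centroid of $S$, and let $x_t$ minimize $\langle\hat y,\cdot\rangle$ within error $\epsilon/2$. Add the constraint $\langle y-\hat y,x_t\rangle\ge0$ to $S$, and repeat.

Suppose a witness exists after $T$ iterations. Then $\langle y^*-\hat y,x_t\rangle>\epsilon/2$ in each of them. So every cut is nontrivial, and $S$ always contains $(1-\eta)y^*+\eta Y$ with $\eta=\epsilon/(4K)$. By Grünbaum's theorem [9], a halfspace whose boundary passes through the centroid contains at most a fraction $1-1/e$ of the volume. Hence $\eta^n\le(1-1/e)^T$, so $T=O(n\log(K/\epsilon))$.

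Together with Corollary 9 and Lemma 10, this proves Theorem 2. ■

### 3.5 Notes on the bounds

The algorithms use only $\lambda^*\le2$ to reach absolute error ε. After scaling, each can serve as the inner routine of the binary search in [1]. However, CUT stores all its cuts and evaluates Gaussian integrals, and we claim no improvement in running time.

The sets in Theorem 1 are general polytopes, so the theorem gives no lower bound for flow polytopes. It also does not cover separate bounds on individual variables, or nonsmooth objectives. We leave open the randomized complexity, and a gap of at most $\kappa^{1/4}$, up to logarithms, when $K>\kappa^{1/4}\sqrt n/\epsilon$.

## A Appendix

### A.1 Proof of Lemma 6

At most $d/4$ coordinates of $z$ exceed $1/4$ in absolute value. Let $E$ be the subspace of vectors that vanish on these coordinates and are orthogonal to the given vectors. Then $\dim E\ge d/2$.

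A vertex of $E\cap[-\frac18,\frac18]^d$ has at least $d/2$ coordinates equal to $\pm\frac18$, so its squared norm is at least $d/128$. Scale it down to a vector $w$ of squared norm $W$. Adding $2w$ to $z$ changes only coordinates with $|z_j|\le1/4$, and changes each by at most $1/4$. ■

### A.2 Proof of Lemma 7

The function $\psi_S$ is convex and ρ-Lipschitz. The $x$-part of its maximizer is unique, and the $z$-part equals $\nabla\psi_S(g)$ for almost every $g$. Thus $\operatorname{cen}(S)$ is well defined.

Consider an iteration that replaces $S$ by a nonempty set $S'$. Their centers $(\hat x,\hat z)$ and $(\hat x',\hat z')$ are at distance at least γ. Put $f=\psi_S-\psi_{S'}\ge0$. We claim that

$$\mathbf Ef\ge\frac\gamma{8\ell}.\tag{12}$$

Suppose first that $\|\hat x-\hat x'\|\ge\gamma/2$. Let $x(g)$ and $x'(g)$ be the $x$-parts of the two maximizers. Since $S'\subseteq S$, the optimality condition on $S$ gives

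$$f(g)\ge\frac{\|x(g)-x'(g)\|^2}{2\gamma\ell}.$$

Jensen's inequality now yields (12).

Otherwise $\|\hat z-\hat z'\|\ge\gamma/2$. Let $e$ be the unit vector in the direction of $\hat z-\hat z'=\mathbf E\nabla f$. Put $\omega=\langle g,e\rangle$ and $\bar f(\omega)=\mathbf E[f\mid\omega]$. The function $\bar f$ is nonnegative and $2\rho$-Lipschitz, so $\bar f(\omega)\le\mathbf Ef+2\rho(|\omega|+1)$. Gaussian integration by parts gives

$$\begin{aligned}\|\hat z-\hat z'\|=\mathbf E[\omega\bar f(\omega)]&\le\ell\,\mathbf Ef+\mathbf E[(\omega-\ell)_+\bar f(\omega)]\\&\le(\ell+1)\mathbf Ef+2\rho\,\mathbf E[(\omega-\ell)_+(\omega+1)].\end{aligned}$$

Since $\ell\ge1$, the last expectation is at most

$$2\,\mathbf E[(\omega-\ell)_+\omega]=2\Pr(\omega>\ell)\le\exp(-\ell^2/2)\le\frac\gamma{8\rho}.$$

Therefore $\gamma/2\le2\ell\,\mathbf Ef+\gamma/4$, which again gives (12).

Initially $\mathbf E\psi_S\le\rho\sqrt{2\ln m}$, by the standard bound on the maximum of $m$ Gaussian variables. For every nonempty $S$ we have $\mathbf E\psi_S\ge-R^2/(2\gamma\ell)$. Every iteration except the last satisfies (12), so their number is at most

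$$\frac{8\ell}\gamma\Big(\rho\sqrt{2\ln m}+\frac{R^2}{2\gamma\ell}\Big)=\frac{16\rho}\gamma\sqrt{\ln m\,\ln(2+8\rho/\gamma)}+\frac{4R^2}{\gamma^2}.\qquad■$$
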